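# A Short Proof of Consistency of the Kernel Regression Estimate for Discrete Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Greblicki and Pawlak showed that the kernel regression estimate recovers, up to a constant factor, the nonlinearity of a stable Hammerstein system driven by independent, identically distributed inputs. Convergence holds in probability wherever the nonlinearity and the input density are continuous and the density is positive. This note gives a short, self-contained proof under their conditions on the system, kernel and bandwidth. The error is summed one lag of the impulse response at a time. For a fixed lag the terms are orthogonal, so the triangle inequality disposes of the dependence. For a twice smoothly differentiable nonlinearity and density, the rate $O(n^{-2/5})$ follows under an additional tail condition. An example shows that the rate can fail without such a condition.**

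## I. Introduction

A Hammerstein system is a memoryless nonlinearity $\varphi$ in cascade with a linear filter. Greblicki and Pawlak [3] proposed to recover $\varphi$ from the inputs $U_i$ and outputs $Y_i$ by the Nadaraya–Watson estimate

$$\hat\psi(u)=\frac{\sum_{i=0}^{n-1}Y_{i+1}K\left(\frac{u-U_i}{h(n)}\right)}{\sum_{i=0}^{n-1}K\left(\frac{u-U_i}{h(n)}\right)},\tag{1}$$

with the convention $0/0=0$. Their main theorem states that (1) converges in probability to a fixed multiple of $\varphi(u)$. The resulting theory is the subject of the monograph [4]. See also Lv and Pawlak [7] for bandwidth selection and Mu *et al.* [10] for recursive algorithms.

The difficulty is that the filter makes each output depend on earlier inputs, and hence on earlier kernel weights. Two ways of handling such dependence are in use.

The first, taken in [3], is to expand the variance of the numerator. This involves a state-space model, a matrix formula for the covariances of the weighted states, and the summation of those covariances.

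The second is the martingale decomposition used for regression with dependent errors by Mielniczuk and Wu [9] and by Kulik and Lorek [6]. The weighted errors are split into a martingale and a remainder. The remainder is again a sum of dependent variables and needs an argument of its own.

The proof below uses neither. We interchange the sum over observations with the sum over lags and note that each inner sum already has orthogonal terms. The whole effect of the dynamics is then bounded in one line, inequality (12). The only tools are Fatou's lemma and the inequalities of Markov and Minkowski, and the filter need not have finite order.

The ingredients are classical. Bounding a dependent sum by a series of orthogonal sums indexed by the lag is the idea behind the projection methods of Hannan [5] and McLeish [8]. Here the system equation supplies the series, so no projections are required. Normalizing by the mean kernel weight follows Devroye [1] and Greblicki, Krzyżak and Pawlak [2]. The split of the bias into near and far inputs is as in Parzen [11]. The contribution is the resulting proof, which we have not seen in the literature on Hammerstein systems, together with a correction to the rate theorem of [3].

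## II. Identification Problem

For all integers $n$, the system is described by

$$W_n=\varphi(U_n)+\xi_n,\qquad Y_n=\sum_{j=1}^{\infty}k_jW_{n-j}+\eta_n.\tag{2}$$

The sequences $\{U_n\}$, $\{\xi_n\}$, $\{\eta_n\}$ are mutually independent, and each consists of independent, identically distributed variables. The input has a density $f$. Both noises have zero mean and finite variance. The impulse response and the Borel function $\varphi$ satisfy

$$\sum_{j=1}^\infty|k_j|<\infty,\qquad E\varphi(U_0)=0,\qquad E\varphi^2(U_0)<\infty.\tag{3}$$

Write $\|X\|=(EX^2)^{1/2}$. Then $EW_0=0$, $\|W_0\|<\infty$, and the series in (2) converges absolutely in this norm.

In [3], the input is symmetric with finite variance, and $\varphi$ is odd and grows at most linearly. These assumptions imply the two moment conditions in (3), which are all that we use.

*Remark 1:* The wording of [3] mentions independence of the noises only from present and past signals. We read it in the usual way, as mutual independence. Some such reading is needed for the identity $E\{Y_1|U_0=u\}=k_1\varphi(u)$ on which that paper rests. For instance, taking $\xi_n=U_{n+1}$ would add $k_2u$ to the right-hand side.

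## III. Nonlinear Subsystem Identification

Put $\alpha=k_1$, which is the constant $c^Tb$ of [3]. The kernel is a Borel function such that, for some constant $\kappa$,

$$0\le K\le\kappa,\qquad 0<\int K(x)\,dx<\infty,\tag{4}$$

$$|x|K(x)\to0\quad\text{as }|x|\to\infty.\tag{5}$$

These are the conditions of [3], where positivity of the integral is tacit.

Fix $u$, write $h=h(n)$, and let $\sum_i$ denote summation over $0\le i\le n-1$. Set

$$K_i=K\left(\frac{u-U_i}{h}\right),\qquad p=EK_0,\qquad d(v)=\varphi(v)-\varphi(u).$$

Substituting (2) into (1) and interchanging the two sums gives, whenever $S>0$,

$$\hat\psi(u)-\alpha\varphi(u)=\frac{\alpha B+N}{S},\tag{6}$$

where

$$S=\sum_iK_i,\qquad B=\sum_iK_i\,d(U_i),$$

$$N=\sum_iK_i(\alpha\xi_i+\eta_{i+1})+\sum_{j=2}^\infty k_j\sum_iK_iW_{i+1-j}.\tag{7}$$

Both $S$ and $B$ are sums of independent terms. The dynamics enter only through $N$.

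## IV. Consistency of the Estimate

The following is Theorem 1 of [3], stated for the system (2), (3).

*Theorem 1:* Suppose that (4) and (5) hold, and that

$$h(n)\to0,\qquad nh(n)\to\infty.\tag{8}$$

If $f$ and $\varphi$ are continuous at $u$ and $f(u)>0$, then

$$\hat\psi(u)\to\alpha\varphi(u)\quad\text{in probability as }n\to\infty.\tag{9}$$

We use one elementary fact, verified in a few lines in Appendix A.

*Lemma:* Let $Z_0,Z_1,\dots$ have zero mean and a common finite variance. Suppose that each $Z_i$ is independent of the family $\{U_l:l\ge i\}\cup\{Z_l:l>i\}$. Then the variables $K_iZ_i$ are orthogonal, and

$$\Big\|\sum_iK_iZ_i\Big\|\le\|Z_0\|\sqrt{\kappa np}.$$

*Proof of Theorem 1:* By (6), it is enough to show that $S/(np)\to1$, $N/(np)\to0$ and $B/(np)\to0$ in probability.

*The denominator.* Fatou's lemma gives

$$\liminf_{n\to\infty}\frac ph=\liminf_{n\to\infty}\int K(x)f(u-hx)\,dx\ge f(u)\int K(x)\,dx>0.\tag{10}$$

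Thus $h=O(p)$ and $np\to\infty$. Since $ES=np$ and $\operatorname{var}S\le nEK_0^2\le\kappa np$,

$$S/(np)\to1\quad\text{in probability}.\tag{11}$$

*The noise.* The lemma applies to $Z_i=\alpha\xi_i+\eta_{i+1}$. For each fixed $j\ge2$ it also applies to $Z_i=W_{i+1-j}$. Indeed, this variable is a function of $(U_{i+1-j},\xi_{i+1-j})$, while $U_l$, $l\ge i$, and $Z_l$, $l>i$, involve only later times. The triangle inequality in (7) therefore yields

$$\|N\|\le\Big(\|\alpha\xi_0+\eta_1\|+\|W_0\|\sum_{j=2}^\infty|k_j|\Big)\sqrt{\kappa np}=o(np).\tag{12}$$

*The bias.* Given $\varepsilon>0$, choose $\delta>0$ so that $|d(v)|\le\varepsilon$ for $|v-u|\le\delta$. Separating the cases $|U_0-u|\le\delta$ and $|U_0-u|>\delta$, we get

$$E\{K_0|d(U_0)|\}\le\varepsilon p+E|d(U_0)|\sup_{|x|>\delta/h}K(x).\tag{13}$$

The supremum is at most $(h/\delta)\sup_{|x|>\delta/h}|x|K(x)$. This is $o(h)$ by (5), and hence $o(p)$. As $\varepsilon$ is arbitrary, $E|B|=o(np)$. ■

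## V. The Rate of Convergence

The bound (12) is also sharp enough for the rate. We write $\theta_n=O(a_n)$ in probability when $\theta_n/a_n$ is bounded in probability.

*Theorem 2:* Suppose that $f(u)>0$ and that $f$ and $\varphi$ have two bounded derivatives near $u$. Let $K$ satisfy (4), (5) and

$$\int xK(x)\,dx=0,\qquad\int x^2K(x)\,dx<\infty.\tag{14}$$

Assume also that

$$|x|^3K(x)\text{ is bounded,}\quad\text{or}\quad f\text{ and }\varphi f\text{ are bounded.}\tag{15}$$

If $n^{1/5}h(n)$ has a finite positive limit, then

$$|\hat\psi(u)-\alpha\varphi(u)|=O(n^{-2/5})\quad\text{in probability}.$$

*Remark 2:* Theorem 2 of [3] is stated without $f(u)>0$ and without (15). Neither can simply be dropped. If $f$ vanishes near $u$ and $K$ has compact support, the estimate is eventually zero whatever $\varphi(u)$ is. Appendix B shows that the rate can fail without (15), even when $f(u)>0$. The window, quadratic and Gauss kernels proposed in [3] all satisfy (15).

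*Proof of Theorem 2:* The argument for (13), with $d^2$ in place of $|d|$, gives

$$\operatorname{var}B\le n\kappa E\{K_0d^2(U_0)\}=o(np).$$

Together with (10) and (12), this shows that

$$\frac{\|\alpha(B-EB)+N\|}{np}=O\big((nh)^{-1/2}\big)=O(n^{-2/5}).$$

Put $g(v)=d(v)f(v)$. Then

$$\frac{EB}{np}=\frac hp\int K(x)g(u-hx)\,dx.$$

In view of (6), (10) and (11), it remains to show that this integral is $O(h^2)$.

The function $g$ is integrable, vanishes at $u$, and has a bounded second derivative near $u$. Hence there are $\delta,M>0$ such that, for all real $t$,

$$|g(u-t)+g'(u)t|\le Mt^2+|g(u-t)|\,\mathbf 1\{|t|>\delta\}.$$

For $|t|\le\delta$ this is Taylor's formula, and for $|t|>\delta$ it follows from $|t|\le t^2/\delta$. Taking $t=hx$ and using (14), we obtain

$$\left|\int K(x)g(u-hx)\,dx\right|\le Mh^2\int x^2K(x)\,dx+\int_{|x|>\delta/h}K(x)|g(u-hx)|\,dx.$$

In the two cases of (15), the last integral is at most, respectively,

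$$\Big(\frac h\delta\Big)^3\sup_x\{|x|^3K(x)\}\cdot\frac1h\int|g(v)|\,dv\qquad\text{and}\qquad\Big(\frac h\delta\Big)^2\sup_v|g(v)|\int x^2K(x)\,dx.$$

In either case it is $O(h^2)$. ■

## VI. Final Remarks

The density enters the proof of Theorem 1 only through (10). Thus (9) holds for any input distribution satisfying (3), at every continuity point of $\varphi$ at which $\liminf p/h>0$. We have not treated convergence at almost all points for discontinuous $\varphi$, which is mentioned in [3] in a comment after the theorem.

The centering in (3) only fixes an additive constant. If $E\varphi(U_0)=\mu$, apply Theorem 1 to $\varphi-\mu$. This lowers every output by $\mu\sum_{j\ge1}k_j$, and lowers the estimate by the same amount when $S>0$. The original estimate therefore converges in probability to $\alpha\varphi(u)+\mu\sum_{j\ge2}k_j$.

Finally, we compare the proof with the martingale method. Put $R_i=\sum_{j\ge2}k_jW_{i+1-j}$. Adapted to system (2), that method writes

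$$\sum_iK_iR_i=\sum_i(K_i-p)R_i+p\sum_iR_i.$$

It bounds the first sum by orthogonality and must then control $\sum_iR_i$. The direct way to do the latter is the argument for (12) with all weights equal to one. That argument works unchanged with the weights left in, so the decomposition and its martingale part can be omitted. The martingale method remains useful for limit distributions and long memory [6], [9], which are outside the scope of this note.

## Appendix

### A. Proof of the Lemma

For $i<l$, the variable $Z_i$ is independent of the integrable variable $K_iK_lZ_l$. Therefore

$$E\{K_iZ_iK_lZ_l\}=EZ_i\cdot E\{K_iK_lZ_l\}=0.$$

Since $Z_i$ is also independent of $K_i$,

$$\Big\|\sum_iK_iZ_i\Big\|^2=n\,EK_0^2\,EZ_0^2\le\kappa np\,\|Z_0\|^2.\qquad■$$

### B. An Example for Remark 2

Take the noise-free system $Y_{i+1}=\varphi(U_i)$ with $\varphi(v)=\operatorname{sgn}v$, so that $\alpha=1$. Let $f(v)=|v|^{-1/2}/8$ for $0<|v|\le4$ and $f(v)=0$ otherwise. Both functions are smooth near $u=1$, and $f(1)>0$.

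Put $a_m=4^{-m}$ for $m\ge1$, and define the even kernel

$$K(x)=\begin{cases}1,&|x|\le1,\\ a_m^{3/2},&a_m^{-1}\le|x|\le a_m^{-1}+a_m,\quad m\ge1,\\ 0,&\text{otherwise}.\end{cases}$$

On the $m$th pair of intervals, $|x|K(x)\le2a_m^{1/2}$, and this pair contributes at most $8a_m^{1/2}$ to $\int x^2K(x)\,dx$. Hence (4), (5) and (14) hold. With $h(n)=n^{-1/5}$, every assumption of Theorem 2 of [3] is met.

Since $f\le1$ on $[1/2,3/2]$, condition (5) gives

$$p\le h\int K(x)\,dx+\sup_{|x|>1/(2h)}K(x)=O(h).$$

Consider the subsequence $n=a_m^{-5}$, along which $h=a_m$. Let $L$ be the number of inputs $U_0,\dots,U_{n-1}$ that fall in $[-h^2,0)$. Each of them has weight $K_i=h^{3/2}$ and output $Y_{i+1}=-1$. All other outputs are at most $1$, so for $S>0$,

$$1-\hat\psi(1)\ge2h^{3/2}L/S.$$

The variable $L$ is binomial with mean $nh/4\to\infty$, so $L/(nh)\to1/4$ in probability. By (11) and $p=O(h)$, there is $c>0$ such that

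$$P\{|\hat\psi(1)-\alpha\varphi(1)|\ge cn^{-3/10}\}\to1$$

along the subsequence. The error is therefore not $O(n^{-2/5})$ in probability.
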